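# On the Exponential Variance Peak of Random Features Models Trained with SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the variance of random features (RF) regression, trained by one pass of averaged stochastic gradient descent (SGD) over $n$ samples in dimension $d$, depends on the width $m$. Liu, Suykens and Cevher bound it by a multiple of $m/n$ for $m\le n$, under a fourth moment condition that is averaged over the random weights. We construct bounded isotropic data satisfying their moment and step-size conditions for which the variance of ReLU features is $\mathcal O(m/n)$ at $m=d/2$, but $\exp(\Theta(n/m))$ for $4d\le m\ll n\le d^2$. One-pass SGD therefore has a peak of height $\exp(\Theta(n/d))$, far from the interpolation threshold. A matching upper bound shows that no higher peak is possible for $m\gtrsim d$. The peak arises because widening destabilizes SGD. We prove a distribution-free theorem that widening asymptotically never stabilizes it. For Gaussian scale mixtures we compute exactly the critical width, the variance below it, and the growth exponent above it.

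## 1 Introduction

The test error of an over-parameterized model often rises and then falls as the model grows [1]. For RF regression [2] solved by least squares, this *double descent* is well understood: the feature matrix is nearly singular at $m=n$, and the variance diverges there [3, 4].

One-pass SGD inverts no matrix, so it is less clear what kind of peak it can have. Liu, Suykens and Cevher [5] analyze it when $m,n,d$ are comparable. For a constant step-size, their variance bound grows like $m/n$ up to $m=n$ and then decreases to a constant. They ask about lower bounds in [5, Appendix A.2].

A distinctive feature of [5] is that its hypotheses are averaged over the weight matrix $W$. The step-size is set by the trace of the averaged feature covariance and by an averaged fourth moment constant, and neither changes with the width. SGD, however, keeps the same $W$ throughout training. We determine how much the averaged hypotheses can guarantee, and make the following contributions.

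First, we show that the worst-case variance at widths $m\gtrsim d$ is $\exp(\Theta(n/d))$ (Theorems 1 and 2). The lower bound holds for ReLU features, with a step-size that is an arbitrarily small fraction of the scale prescribed in [5]. In that example the variance is small for narrow models, exponentially large for intermediate ones, and small again for wide ones.

Second, we show that the effect of width has a definite sign. For every data distribution with bounded norm and covariance, and every Lipschitz activation, the critical step-size at any positive growth tolerance is asymptotically non-increasing in the width (Theorem 3). Consequently the growth rate can fall no faster than $1/m$, a speed that our example attains.

Third, for Gaussian scale mixtures and odd activations we obtain the phase diagram with exact constants (Theorem 4). For tanh features on a mixture of two isotropic Gaussians, widening can lower the critical step-size by an arbitrarily large factor.

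## 2 Related work and problem setting

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,C\rangle=\mathrm{Tr}(AC)$ for symmetric matrices. The positive semi-definite (PSD) order is $\preccurlyeq$. For self-adjoint maps on symmetric matrices, $\le$ is the order of quadratic forms, and a scalar stands for that multiple of the identity. The constants $c,K>0$ may change from line to line.

### 2.1 Related work

**Peaks in random features models:** Peaks of least-squares and ridge estimators are computed in [3, 4]. Heterogeneous covariances can produce additional peaks [6]. For one-pass SGD, Zou et al. [7] give matching upper and lower bounds in terms of the feature spectrum, and Lin et al. [8] study the dependence on width for linear Gaussian sketches. Their step-size conditions hold for the realized features and ensure stability, so the variance stays bounded.

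**Stability of SGD:** Défossez and Bach [9] express the mean-square critical step-size for fixed features as a generalized eigenvalue. They show that it is at most $2/\mathrm{Tr}(\Sigma)$, and they compute the asymptotic variance below it. Our starting point is their formula; see also [10, 11]. High-dimensional thresholds and learning curves appear in [12, 13].

The work closest to Theorem 4 is that of Collins-Woodfin and Seroussi [14]. They derive the limiting dynamics over $\mathcal O(d)$ steps for Gaussian mixtures with commuting covariances, and give a sufficient condition for stability. To our knowledge, the stability transition in the width, its monotonicity and the resulting peak have not been established before.

### 2.2 Problem setting

**RF regression:** Let $W\in\mathbb R^{m\times d}$ have i.i.d. $\mathcal N(0,1)$ entries and rows $\omega_i$. For $x\sim\rho$, put
$$\varphi(x)=m^{-1/2}\sigma(Wx/\sqrt d),\qquad \Sigma_m=\mathbb E_x[\varphi\varphi^\top],\qquad \widetilde\Sigma_m=\mathbb E_W\Sigma_m,\qquad \Sigma_d=\mathbb E[xx^\top].$$
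The labels are $y=\langle\theta^*,\varphi(x)\rangle+\varepsilon$, with independent centered noise of variance $\tau^2>0$.

**Averaged SGD:** Fix a constant step-size $\gamma$ and write $\varphi_t=\varphi(x_t)$ for i.i.d. samples $x_t$. The variance iterates are
$$\eta_t=(I-\gamma\varphi_t\varphi_t^\top)\eta_{t-1}+\gamma\varepsilon_t\varphi_t,\qquad\eta_0=0,\qquad\bar\eta_n=\frac1n\sum_{t=0}^{n-1}\eta_t .$$
We study $V_m:=\mathbb E_{X,\varepsilon}\langle\bar\eta_n,\Sigma_m\bar\eta_n\rangle$, which is a function of $W$. The quantity called ${\tt Variance}$ in [5] is $\mathbb E_WV_m$. The excess risk is at least $V_m$, with equality when SGD starts at $\theta^*$. An example is zero initialization with pure-noise labels.

**Critical step-size:** On symmetric matrices $C$, define the self-adjoint maps
$$\mathcal LC=\Sigma_mC+C\Sigma_m,\qquad\mathcal MC=\mathbb E_x[(\varphi^\top C\varphi)\varphi\varphi^\top],\qquad\mathcal F=1-\gamma\mathcal L+\gamma^2\mathcal M .$$
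Let $1+\nu_m$ be the largest eigenvalue of $\mathcal F$, so that $\nu_m$ is the growth rate per step of second moments. For $\lambda\ge0$, and with $0/0=0$, set
$$\frac1{\gamma^*_m(\lambda)}:=\sup_C\frac{\langle C,\mathcal MC\rangle}{\langle C,\mathcal LC\rangle+\lambda\|C\|_F^2/m}.$$
Then
$$\nu_m\le\gamma\lambda/m\quad\Longleftrightarrow\quad\gamma\le\gamma_m^*(\lambda).\tag{1}$$
The threshold of [9] is $\gamma_m^*(0)$. A positive $\lambda$ tolerates growth by a factor $e^{\gamma\lambda}$ every $m$ steps.

## 3 Main results

### 3.1 Assumptions

**Assumption 1.** For some $B\ge1$, $\|x\|^2\le Bd$ almost surely and $\|\Sigma_d\|\le B$.

**Assumption 2.** The activation $\sigma$ is $1$-Lipschitz and $|\sigma(0)|\le1$.

**Assumption 3** (Averaged fourth moment condition)**.** There are $r',r\ge1$ such that, for every deterministic PSD matrix $A$,
$$\mathbb E_W[\Sigma_mA\Sigma_m]\preccurlyeq\mathbb E_{W,x}[\varphi\varphi^\top A\varphi\varphi^\top]\preccurlyeq r'\,\mathbb E_W[\mathrm{Tr}(\Sigma_mA)\Sigma_m]\preccurlyeq r\,\mathrm{Tr}(\widetilde\Sigma_mA)\widetilde\Sigma_m .$$

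**Remark:** These are Assumptions 1, 3 and 4 of [5], except that we state the ranges of $m,n,d$ in each theorem. Their other two assumptions hold in our model when $\theta^*$ is bounded. Their step-size condition is $\gamma\lesssim1/(r'\,\mathrm{Tr}\widetilde\Sigma_m)$. Assumption 2 is in force throughout.

### 3.2 Properties of covariance operators

Write $C_t=\mathbb E_{X,\varepsilon}[\eta_t\eta_t^\top]$, $\mathcal G_t=\sum_{j<t}\mathcal F^j$ and $D_t=I-(I-\gamma\Sigma_m)^t$. The first lemma collects facts in the operator formalism of [9, 10].

**Lemma 1.**

1. The map $\mathcal F$ preserves PSD matrices, has a PSD top eigenmatrix, and has norm $1+\nu_m$. The matrices $C_t=\gamma^2\tau^2\mathcal G_t\Sigma_m$ increase with $t$, and $V_m\le\langle\Sigma_m,C_n\rangle$.
2. We have $n^2V_m=\sum_{t<n}\langle\frac2\gamma D_{n-t}-\Sigma_m,C_t\rangle$. If $\gamma\|\Sigma_m\|\le\frac12$, then $\mathcal F\ge0$ and
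$$\frac1{\gamma n^2}\sum_{t<n}\langle D_{n-t},C_t\rangle\le V_m\le\frac2{\gamma n}\langle D_n,C_n\rangle .\tag{2}$$
3. If $0\le\mathcal F\le1+a-\gamma\mathcal L/2$ with $a\ge0$, then $0\le\mathcal G_n\le e^{1+an}(\gamma\mathcal L/2+1/n)^{-1}$.

**Lemma 2.** Suppose that $\mathrm{Var}_\rho f\le C_P\,\mathbb E\|\nabla f\|^2$ for all locally Lipschitz $f$, and put $\kappa=C_P\|W\|^2/(md)$. Then, for every $W$ and $C$,
$$\langle C,\Sigma_m\rangle^2\le\langle C,\mathcal MC\rangle\le\langle C,\Sigma_m\rangle^2+2\kappa\langle C,\mathcal LC\rangle .$$

**Remark:** Since $\langle C,\Sigma_m\rangle^2\le\frac12\mathrm{Tr}(\Sigma_m)\langle C,\mathcal LC\rangle$, with equality at $C=I$, we get
$$\frac2{\mathrm{Tr}\Sigma_m+4\kappa}\le\gamma^*_m(0)\le\frac2{\mathrm{Tr}\Sigma_m}.$$
So for Gaussian or strongly log-concave data with bounded $C_P$, the trace determines the critical step-size at all large widths. Our examples are mixtures, and we apply the lemma to each component.

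**Lemma 3.** Let $\sigma$ be ReLU or tanh, and put $\chi=\|x\|/\sqrt d$. Suppose that, for some $\alpha\in(0,1]$,
$$\mathbb E\chi^4\le6\alpha^4,\qquad \mathbb P(\chi\ge\alpha/2)\ge\tfrac12,\qquad \|\Sigma_d\|\le2\alpha^2.$$
Then, for $d$ above a universal constant, Assumption 3 holds at every width with universal $r',r$.

### 3.3 Results for error bounds

**Theorem 1** (Exponential peak)**.** Let $\sigma$ be ReLU. There are universal constants $c,K,\bar\gamma,r',r$ with the following property. For every $\gamma\in(0,\bar\gamma]$ and $d\ge d_0(\gamma)$, there is an isotropic distribution $\rho$ that satisfies Assumption 1 with $B=K/\gamma$. At every width it satisfies Assumption 3 and $\mathrm{Tr}\widetilde\Sigma_m\le1$. For each $m$ in the ranges below, with probability at least $0.99$ over $W$, the following holds for all $n\ge4$, where $s:=\gamma^2n/m$.

1. If $\log^2d\le m\le d/2$, then $V_m\le K\tau^2m/n$.
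2. If $4d\le m\le d^2$, then
$$c\,\tau^2\gamma^2s\,e^{cs}\ \le\ V_m\ \le\ K\tau^2\,(d/n+s)^{1/2}\,e^{Ks}.$$

**Remark:**

*i*) For $n=d^{3/2}$ and fixed $\gamma,\tau$, one distribution and one step-size give the following curve.

| width $m$ | $d/2$ | $4d$ | $n$ | $d^2$ |
|---|---|---|---|---|
| variance $V_m$ | $\mathcal O(d^{-1/2})$ | $\exp(\Theta(\sqrt d))$ | $\Theta(1)$ | $\mathcal O(d^{-1/4})$ |

*ii*) The lower bound passes to $\mathbb E_WV_m$. The regime of [5] keeps $n/d$ bounded. There, Theorem 1 shows that the constant hidden in [5, Theorem 2] must be exponential in $n/d$. When $n/d$ is a large constant, the variance also falls between $m=4d$ and $m=n$, while that bound rises. The bound cannot be extended to any regime with $n/d\to\infty$.

*iii*) The product $\gamma r'\,\mathrm{Tr}\widetilde\Sigma_m$ can be arbitrarily small, so no universal constant in the step-size condition removes the peak. The classical and stronger condition $\gamma\sup_x\|\varphi(x)\|^2<2$ does ensure stability, and our example violates it.

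**Theorem 2** (Matching upper bound)**.** Under Assumptions 1–3, let $m\ge d/B$ and $\gamma\le\min\{B,\,1/(8r\,\mathrm{Tr}\widetilde\Sigma_m)\}$. There is $K=K(B,r)$ such that, for $d\ge K$, with probability at least $1-3e^{-m/2}$ over $W$,
$$V_m\le K\gamma\tau^2\exp(K\gamma^2n/d)\qquad\text{for all }n.$$

**Remark:** For a fixed small step-size and large $n/d$, the worst case of $\log V_m$ over widths $m\gtrsim d$ is therefore of order exactly $n/d$.

### 3.4 Results for the critical step-size

**Theorem 3** (Widening never stabilizes)**.** Fix $B$ and $\lambda>0$. Let $d,m\to\infty$ with $m\le d^{3/2}$, and let $M\ge m$ be arbitrary. For any sequence of distributions and activations satisfying Assumptions 1 and 2,
$$\frac1{\gamma_M^*(\lambda)}\ \ge\ \frac1{\gamma_m^*(\lambda)}-o_{\mathbb P}(1).$$
The two weight matrices may be coupled in any way.

**Remark:** Suppose that $\nu_m>\gamma\lambda/m$ with high probability at a fixed step-size $\gamma$. By (1), at any fixed $\gamma'>\gamma$ a wider model has $\nu_M>\gamma'\lambda/M$ with high probability. Extra width can thus slow an instability, at best like $1/M$, but cannot remove it. The second descent in Theorem 1 occurs because training ends before the growth becomes visible.

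For the exact result, let $\sigma$ be odd and $x=\varrho z$. Here $z\sim\mathcal N(0,I_d)$, and $\varrho$ is independent of $z$ with a fixed law $\pi$ on a bounded subset of $(0,\infty)$. With $g\sim\mathcal N(0,1)$, define
$$k(\varrho)=\mathbb E_g\,\sigma(\varrho g)^2,\qquad a(\varrho)=(\mathbb E_g\,g\sigma(\varrho g))^2,\qquad b=k-a,\qquad s_\varrho(t)=a(\varrho)t+b(\varrho).$$
A bar denotes the mean under $\pi$, and we assume $\bar a,\bar b>0$. Let $\mu_\psi$ be the Marchenko–Pastur law with ratio $\psi$ and mean one. Define an operator on $L^2(\pi)$ by the kernel
$$G_{\psi,\lambda}(\varrho,\varrho')=\int\frac{s_\varrho(t)\,s_{\varrho'}(t)}{2\bar s(t)+\lambda}\,\mathrm d\mu_\psi(t).$$
It has rank at most two. Put $\gamma_c(\psi)=1/\|G_{\psi,0}\|$ and $\ell_\psi(\varrho)=\int(s_\varrho/\bar s)\,\mathrm d\mu_\psi$.

**Theorem 4** (Phase diagram)**.** Fix $\gamma,\tau$, and let $d\to\infty$ with $m/d\to\psi\in(0,\infty)$ and $n/d\to\infty$. The following limits hold in probability over $W$.

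1. We have $\gamma^*_m(0)\to\gamma_c(\psi)$. Moreover, with $q=b-(\bar b/\bar a)a$,
$$2G_{\psi,0}=\frac{k\otimes k}{\bar k}+h(\psi)\,q\otimes q,\qquad h(\psi)=\int\frac{\mathrm d\mu_\psi}{\bar s}-\frac1{\bar k},$$
and $h$ is continuous and strictly increasing. Hence $\gamma_c$ is non-increasing, with
$$\gamma_c(0+)=\frac{2\bar k}{\mathbb E_\pi k^2},\qquad\gamma_c(\infty)=\frac2{\|a\otimes a/\bar a+b\otimes b/\bar b\|}.$$
2. If $\gamma<\gamma_c(\psi)$, then
$$\frac{nV_m}{\tau^2m}\to1+\frac\gamma2\big\langle\ell_\psi,(I-\gamma G_{\psi,0})^{-1}k\big\rangle_{L^2(\pi)}.$$
3. If $\gamma>\gamma_c(\psi)$, then $\frac dn\log V_m\to\Lambda(\psi):=\gamma\lambda_\psi/\psi$, where $\lambda_\psi>0$ is the unique solution of $\gamma\|G_{\psi,\lambda}\|=1$.

## 4 Proof outline and discussion

### 4.1 Proof outline

**The peak:** The data in Theorem 1 consist of a majority on $2d$ points and a rare minority of larger norm. A minority update overshoots, while a majority update contracts. In a narrow model the majority features span $\mathbb R^m$ and undo each overshoot. In a wider model there is a large subspace that they never touch, and in it the overshoots compound at rate $\gamma^2/m$. This subspace depends on $W$, so Assumption 3 cannot detect it. The proofs in [5] apply that assumption with $W$ held fixed, which is a stronger hypothesis.

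**Monotonicity:** We write $1/\gamma_m^*(\lambda)$ as the norm of a random integral operator $L_m$ on $L^2(\rho)$. Averaging over sub-networks shows that $\mathbb E_WL_m$ increases with $m$. The main difficulty is that the top eigenfunction of $L_m$ depends on $W$. Because the kernel is non-negative, a Schur test with one deterministic weight suffices, and this needs only concentration of scalar quantities.

**Phase diagram:** Lemma 2 reduces $\mathcal M$ to the covariances of the mixture components. These are asymptotically affine functions of a single Wishart matrix.

### 4.2 Discussion on techniques

The averaging step in Theorem 3 is an instance of the monotonicity of quantum Fisher information [15], and we prove the required case directly. The use of Gaussian concentration in $W$ to handle general data follows the approach of [16]. The linearization of the covariances in Theorem 4 is in the spirit of [17]. Part 2 of that theorem evaluates the variance formula of [9], with error terms that are uniform in the dimension.

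## 5 A closed-form example

**Corollary 1.** In Theorem 4, suppose that $\gamma_c(\infty)<\gamma<\min\{\gamma_c(0+),\,2\bar a/\mathbb E_\pi a^2\}$. Then there is a unique $\psi_c$ with $\gamma_c(\psi_c)=\gamma$. The limit in part 2 diverges as $\psi\uparrow\psi_c$. The exponent $\Lambda$ is positive on $(\psi_c,\infty)$, tends to zero at $\psi_c$, and is $\mathcal O(1/\psi)$ at infinity.

Take $\sigma=\tanh$ and the contaminated normal distribution
$$\rho=(1-\alpha^4)\,\mathcal N(0,\alpha^2I_d)+\alpha^4\,\mathcal N(0,I_d),$$
with $\alpha$ small. It is isotropic and sub-Gaussian. By Lemma 3 it satisfies Assumption 3 with universal constants.

From $|\tanh u-u|\le|u|^3/3$ we get $b(\alpha)\le2\alpha^6$ and $\bar a,\bar k=\alpha^2(1+\mathcal O(\alpha^2))$. Also $\mathbb E_\pi a^2\le\mathbb E_\pi k^2\le2\alpha^4$. Therefore
$$\min\{\gamma_c(0+),\,2\bar a/\mathbb E_\pi a^2\}\ge\frac{1-\mathcal O(\alpha^2)}{\alpha^2},\qquad\gamma_c(\infty)\le\frac{2\bar b}{\mathbb E_\pi b^2}\le\frac2{b(1)}+\mathcal O(\alpha^2).$$
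Widening thus lowers the critical step-size by a factor of at least $c\alpha^{-2}$. Corollary 1 applies with $\gamma=3/b(1)$, although $\gamma\,\mathrm{Tr}\widetilde\Sigma_m=\mathcal O(\alpha^2)$.

## 6 Conclusion

Under hypotheses averaged over the random weights, the variance of one-pass SGD can peak at height $\exp(\Theta(n/d))$, and this is the worst case for $m\gtrsim d$. The rise is caused by a loss of stability, and the descent by the finite training horizon. Our results concern constant step-sizes and, as in [5], the risk in expectation over the samples. We do not treat decaying step-sizes or single trajectories. Theorem 3 also leaves open the cases $\lambda=0$ and $m>d^{3/2}$.

---

## Appendix

Appendix A proves the lemmas. Appendices B–E prove Theorems 1–4 and Corollary 1. We abbreviate $\Sigma=\Sigma_m$ and $\nu=\nu_m$, and put
$$\Delta=\mathrm{diag}(\|\omega_i\|/\sqrt d),\qquad\Gamma_{ij}=\frac{\langle\omega_i,\omega_j\rangle}{\|\omega_i\|\|\omega_j\|}.$$
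We use four standard facts.

* **(F1)** A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^p}\le K_p\|\nabla f\|_{L^p}$ for $p\ge2$, with $K_2=1$. If $f$ is $1$-Lipschitz, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2}$ [18, 19].
* **(F2)** With probability at least $1-2e^{-t^2/2}$, the singular values of $W$ lie in $[\sqrt d-\sqrt m-t,\ \sqrt d+\sqrt m+t]$ [19].
* **(F3)** Let $f,f'$ have coefficients $c_l,c_l'$ in the orthonormal Hermite basis. For standard Gaussians $g,g'$ with correlation $u$, Mehler's formula gives $\mathbb Ef(g)f'(g')=\sum_lc_lc_l'u^l$.
* **(F4)** If $m/d\to\psi$, the spectral distribution of $WW^\top/d$ converges to $\mu_\psi$. The number $y=\int\mathrm d\mu_\psi(t)/(\bar at+\bar b)$ satisfies $1/y=\bar b+\bar a/(1+\psi\bar ay)$ [20].

## A Results on covariance operators

### A.1 Proof of Lemma 1

*Part 1.* Since $\mathcal FC=\mathbb E[(I-\gamma\varphi\varphi^\top)C(I-\gamma\varphi\varphi^\top)]$, the map preserves PSD matrices. Splitting $C$ into its positive and negative parts gives $|\langle C,\mathcal FC\rangle|\le\langle|C|,\mathcal F|C|\rangle$. This proves the two spectral claims. The recursion $C_t=\mathcal FC_{t-1}+\gamma^2\tau^2\Sigma$ gives the formula for $C_t$ and its monotonicity. Convexity then gives $V_m\le\langle\Sigma,C_n\rangle$.

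*Part 2.* Sum the identity $\mathbb E\langle\eta_{t+j},\Sigma\eta_t\rangle=\langle\Sigma(I-\gamma\Sigma)^j,C_t\rangle$ over pairs of times. If $\gamma\|\Sigma\|\le\frac12$, then $\gamma\mathcal L\le1$, and $\mathcal M\ge0$ gives $\mathcal F\ge0$. Moreover $\gamma\Sigma\preccurlyeq D_j\preccurlyeq D_n$ for $1\le j\le n$, which gives (2).

*Part 3.* Put $u=1+a+1/n$. For $0\le f<u$ we have $\sum_{j<n}f^j\le u^n/(u-f)$. Hence $\mathcal G_n\le u^n(u-\mathcal F)^{-1}$, and $u-\mathcal F\ge\gamma\mathcal L/2+1/n$. ∎

### A.2 Proof of Lemma 2

The function $f(x)=\varphi^\top C\varphi$ has mean $\langle C,\Sigma\rangle$ and second moment $\langle C,\mathcal MC\rangle$. Its local Lipschitz constant is at most $2\|W\|\,\|C\varphi(x)\|/\sqrt{md}$. Thus $0\le\mathrm{Var}f\le4\kappa\,\mathbb E\|C\varphi\|^2=2\kappa\langle C,\mathcal LC\rangle$. ∎

### A.3 Proof of Lemma 3

Given $x$, write $\sqrt m\,\varphi_i=\mu+\xi_i$, where the $\xi_i$ are i.i.d. and centered. Here $\mu=\chi/\sqrt{2\pi}$ for ReLU and $\mu=0$ for tanh. After averaging over $x$, the hypotheses give
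$$\mathbb E\mu^4\le K(\mathbb E\mu^2)^2,\qquad\mathbb E\xi_1^4\le K\alpha^4,\qquad\mathbb E\xi_1^2\ge c\alpha^2 .$$
For $w\ne0$ put $Q_w=w^\top\widetilde\Sigma_mw$. Then
$$mQ_w=\mathbb E\mu^2\,\langle w,\mathbf 1\rangle^2+\mathbb E\xi_1^2\,\|w\|^2,$$
$$m^2\,\mathbb E_{W,x}\langle w,\varphi\rangle^4\le8\,\mathbb E\mu^4\,\langle w,\mathbf 1\rangle^4+24\,\mathbb E\xi_1^4\,\|w\|^4 .$$
So $\mathbb E_{W,x}\langle w,\varphi\rangle^4\le K_0Q_w^2$ for a universal $K_0\ge1$.

Let $X_w=(w^\top\Sigma w/Q_w)^{1/2}$. As a function of $W$ it is Lipschitz, with squared constant at most $\|w\|^2\|\Sigma_d\|/(mdQ_w)\le K/d$. Since $\mathbb EX_w^2=1$, (F1) gives $\mathbb EX_vX_w\ge1-2K/d\ge\frac12$. Also $\mathbb EX_w^4\le K_0$ by Jensen's inequality. Hence $\frac14\le\mathbb EX_v^2X_w^2\le K_0$, and
$$\mathbb E(v^\top\Sigma w)^2\le\mathbb E\langle v,\varphi\rangle^2\langle w,\varphi\rangle^2\le K_0Q_vQ_w\le4K_0\,\mathbb E[v^\top\Sigma v\cdot w^\top\Sigma w]\le4K_0^2Q_vQ_w .$$
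This is Assumption 3 for $A=ww^\top$, tested against $v$. The general case follows by linearity. ∎

## B Proof of Theorem 1

All constants in this appendix are universal.

### B.1 The construction

Let $c_l$ be the Hermite coefficients of ReLU. Then $c_0=1/\sqrt{2\pi}$, $c_1=\frac12$, $c_6=3/\sqrt{1440\pi}$ and $\sum_lc_l^2=\frac12$. Set
$$\beta=c_6^2/4,\qquad R=8/(\beta\gamma),\qquad p=R^{-2},\qquad\rho=(1-p)\rho_0+p\rho_1 .$$
Here $\rho_0$ is uniform on the $2d$ points $\pm\sqrt d\,e_j$, and $\rho_1$ is uniform on the sphere of radius $\sqrt{Rd}$. We take $\bar\gamma\le\frac14$, so that $p\le\frac12$.

We have
$$\Sigma_d=(1-p+1/R)I\preccurlyeq2I,\qquad \mathbb E\chi^4\le2,\qquad \chi\ge1,\qquad \mathrm{Tr}\widetilde\Sigma_m=\tfrac12\mathbb E\chi^2\le1.$$
So Assumption 1 holds with $B=R$, and Lemma 3 with $\alpha=1$ gives Assumption 3.

### B.2 The covariance

Let $\Sigma^0$ and $v_0$ be the second moment matrix and the mean of $\varphi$ under $\rho_0$. Let $S$ be its second moment matrix under $\mathcal N(0,I_d)$. By homogeneity of ReLU,
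$$\Sigma=(1-p)\Sigma^0+S/R.$$
By (F3), $S=vv^\top+A+N$, where
$$v=\frac{c_0}{\sqrt m}\Delta\mathbf 1,\qquad A=\frac{WW^\top}{4md},\qquad N=\frac1m\sum_{l\ge2}c_l^2\,\Delta\Gamma^{\circ l}\Delta .$$
The entrywise powers $\Gamma^{\circ l}$ are PSD. The identity $\varphi(\sqrt de_j)-\varphi(-\sqrt de_j)=We_j/\sqrt m$ and Jensen's inequality give
$$A\preccurlyeq\Sigma^0,\qquad v_0v_0^\top\preccurlyeq\Sigma^0 .\tag{3}$$

Let $\log^2d\le m\le d^2$ with $d$ large. By (F2), chi-squared and spherical tail bounds, and a union bound, the following hold with probability $1-o(1)$:

* $\|W\|^2\le4(m+d)$ and $\max_j\|We_j\|^2\le2m$;
* $\frac12I\preccurlyeq\Delta^2\preccurlyeq2I$ and $\max_{i\ne j}\Gamma_{ij}^2\le10\log d/d$;
* if $m\le d/2$, then $WW^\top\succcurlyeq(d/16)I$.

Next, $\mathbb E\sum_{i,j}\Gamma_{ij}^4\le m+3m^2/d^2\le4m$. The $i$-th coordinates of $\sqrt m\,v$ and $\sqrt m\,v_0$ are $c_0\|\omega_i\|/\sqrt d$ and $\|\omega_i\|_1/(2d)$. Both are within $K/\sqrt d$ of $c_0$ in $L^2$. By Markov's inequality, with probability at least $0.99$ the events above hold together with
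$$\sum_{i,j}\Gamma_{ij}^4\le Km,\qquad\|v-v_0\|^2\le K/d .$$

We work on this event. It gives $\mathrm{Tr}\Sigma\le2$, so (2) applies. It also gives $\mathrm{Tr}A\le1$ and $\|v\|,\|v_0\|\le1$. The off-diagonal row sums of $\Gamma^{\circ6}$ are at most $d^2(10\log d/d)^3\le\frac12$, and $|N_{ij}|\le\Gamma_{ij}^2/m$. Therefore
$$S\succcurlyeq N\succcurlyeq(\beta/m)I,\qquad\|N\|_F^2\le K/m .\tag{4}$$

### B.3 Lower bound

Let $m\ge4d$, and let $P$ be the orthogonal projection onto $\ker\Sigma^0$. Its rank is at least $m-2d\ge m/2$. By (4), $u:=\langle P,S\rangle\ge\beta/2$. We have
$$\langle P,\mathcal LP\rangle=2u/R,\qquad\langle P,\mathcal MP\rangle\ge p(Ru)^2=u^2 .$$
Hence
$$\langle P,(\mathcal F-1)P\rangle\ge\gamma^2u(u-\beta/4)\ge\gamma^2\beta^2/8 .$$

Put $\nu_0=\gamma^2\beta^2/(8m)$. Then $\langle P,\mathcal FP\rangle\ge(1+\nu_0)\|P\|_F^2$. Since $\mathcal F\ge0$, Jensen's inequality for its spectral measure gives
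$$\langle P,\mathcal F^jP\rangle\ge\frac m2(1+\nu_0)^j.$$
Also $\gamma\Sigma\succcurlyeq\gamma S/R\succcurlyeq\nu_0I$. As $\mathcal F$ preserves the PSD order,
$$\mathrm{Tr}\,C_t\ge\gamma\tau^2\nu_0\sum_{j<t}\langle P,\mathcal F^jP\rangle\ge\frac{\gamma\tau^2m}2\,(e^{\nu_0t/2}-1),\qquad D_j\succcurlyeq(1-e^{-\nu_0j})I .$$

In (2), keep the terms with $n/4\le t\le3n/4$. There are at least $n/4$ of them. With $z=\nu_0n/8=\beta^2s/64$, we obtain
$$V_m\ge\frac{\tau^2m}{8n}(1-e^{-z})(e^z-1)\ge\frac{\tau^2m}{32n}\,z^2e^{z/2}.$$
Since $m/n=\gamma^2/s$, this is the lower bound.

### B.4 Upper bounds

Fix $C$ and put $E^2=\mathrm{Tr}(C\Sigma^0C)\le\langle C,\mathcal LC\rangle$.

Under $\rho_0$ we have $\|\varphi\|^2\le2$, so $\mathbb E_{\rho_0}(\varphi^\top C\varphi)^2\le2E^2$.

The law $\rho_1$ has Poincaré constant $Rd/(d-1)\le2R$. For this component $\kappa\le8R(1/m+1/d)\le1$ once $d\ge d_0(\gamma)$. Lemma 2 and $pR^2=1$ give
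$$p\,\mathbb E_{\rho_1}(\varphi^\top C\varphi)^2\le\langle C,S\rangle^2+2\langle C,\mathcal LC\rangle .$$

We bound the three parts of $\langle C,S\rangle$ using (3), (4) and the Cauchy–Schwarz inequality:
$$|\langle C,A\rangle|\le E,\qquad|\langle C,N\rangle|\le K\|C\|_F/\sqrt m,$$
$$|v^\top Cv|=|(2v-v_0)^\top Cv_0+(v-v_0)^\top C(v-v_0)|\le3E+K\|C\|_F/d .$$
Since $m\le d^2$, we conclude that
$$\mathcal M\le K_1(\mathcal L+1/m)\tag{5}$$
for a universal $K_1$. We now also require $\bar\gamma\le1/(130K_1)$.

**Narrow models.** If $m\le d/2$, then $\Sigma\succcurlyeq A/2\succcurlyeq I/(128m)$, so $1/m\le64\mathcal L$. By (5), $\mathcal T:=\mathcal L-\gamma\mathcal M\ge\mathcal L/2$. Thus $C_t$ increases to $\gamma\tau^2\mathcal T^{-1}\Sigma$. By (2) and the Cauchy–Schwarz inequality,
$$V_m\le\frac{2\tau^2}n\langle I,\mathcal T^{-1}\Sigma\rangle\le\frac{2\tau^2}n(\mathrm{Tr}\,\Sigma^{-1}\cdot\mathrm{Tr}\,\Sigma)^{1/2}\le\frac{K\tau^2m}n .$$

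**Wide models.** By (5), part 3 of Lemma 1 applies with $a=K_1\gamma^2/m$. It gives
$$\langle D_n,\mathcal G_nD_n\rangle\le e^{1+K_1s}\,n\|D_n\|_F^2,\qquad\langle\Sigma,\mathcal G_n\Sigma\rangle\le e^{1+K_1s}\,\mathrm{Tr}\Sigma/\gamma .$$
By (3), the matrix $\Sigma-N/R$ has rank at most $2d+1$. Weyl's inequalities and (4) yield
$$\|D_n\|_F^2\le\sum_i\min\{1,\gamma n\lambda_i(\Sigma)\}^2\le3d+\gamma^2n^2\|N\|_F^2\le3d+Kns .$$
Therefore, by (2) and the Cauchy–Schwarz inequality,
$$V_m\le\frac{2\gamma\tau^2}n\langle D_n,\mathcal G_n\Sigma\rangle\le K\tau^2(d/n+s)^{1/2}e^{K_1s}.\qquad∎$$

## C Proof of Theorem 2

Write $\varphi(x)=\mu(x)e+\varphi^\circ(x)$, where $e=\mathbf 1/\sqrt m$ and $\mu(x)=\mathbb E_\omega\sigma(\langle\omega,x\rangle/\sqrt d)$. Let $\Sigma^\circ=\mathbb E_x[\varphi^\circ\varphi^{\circ\top}]$. By (F2) with $t=\sqrt m$, with probability at least $1-2e^{-m/2}$ we have $|\mu|,\|\varphi\|,\|\varphi^\circ\|\le K$ on the support of $\rho$.

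For a unit vector $\theta$, the function $W\mapsto(\theta^\top\Sigma^\circ\theta)^{1/2}$ has second moment at most $B/m$. Its Lipschitz constant is at most $\sqrt{B/(md)}$. Apply (F1) with $t=3\sqrt m$ on a $\frac12$-net of size $5^m$. With probability at least $1-e^{-m}$,
$$\|\Sigma^\circ\|^{1/2}\le2\big(\sqrt{B/m}+3\sqrt{B/d}\big)\le K/\sqrt d .$$

Since $\varphi^\top C\varphi=\mu^2e^\top Ce+(2\mu e+\varphi^\circ)^\top C\varphi^\circ$, it follows that
$$\langle C,\mathcal MC\rangle\le2\,\mathbb E\mu^4\,\|Ce\|^2+K\|C\|_F^2/d .$$
Jensen's inequality and Assumption 3 with $A=ee^\top$ give
$$\mathbb E\mu^4\le\mathbb E_{W,x}\langle e,\varphi\rangle^4\le r(e^\top\widetilde\Sigma_me)^2\le r\,\mathrm{Tr}(\widetilde\Sigma_m)\,(\mathbb E\mu^2+B/m).$$
Finally, $\mu Ce=C\varphi-C\varphi^\circ$ gives
$$\mathbb E\mu^2\,\|Ce\|^2\le\langle C,\mathcal LC\rangle+K\|C\|_F^2/d.$$
Together these show that $\mathcal M\le2r\,\mathrm{Tr}(\widetilde\Sigma_m)\mathcal L+K/d$. Hence $\mathcal F\le1+K\gamma^2/d-\gamma\mathcal L/2$.

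For large $d$ we also have $\gamma\|\Sigma\|\le2\gamma\,\mathbb E\mu^2+K\gamma/d\le\frac12$, so $\mathcal F\ge0$. Lemma 1 now gives
$$V_m\le\gamma^2\tau^2\langle\Sigma,\mathcal G_n\Sigma\rangle\le\gamma\tau^2\,\mathrm{Tr}(\Sigma)\exp(1+K\gamma^2n/d),$$
and $\mathrm{Tr}\Sigma\le K$. ∎

## D Proof of Theorem 3

Fix $\delta\in(0,1)$. Constants in this appendix may depend on $B,\lambda,\delta$.

### D.1 An integral operator

Let $A=\Sigma+\frac\lambda{2m}I$, so that
$$(\mathcal L+\lambda/m)^{-1}C=\int_0^\infty e^{-tA}Ce^{-tA}\,\mathrm dt.$$
Define $\mathcal UC=\varphi^\top C\varphi\in L^2(\rho)$, so that $\mathcal M=\mathcal U^*\mathcal U$. Then $1/\gamma_m^*(\lambda)=\|L_m\|$, where $L_m=\mathcal U(\mathcal L+\lambda/m)^{-1}\mathcal U^*$. This is a PSD operator with kernel
$$L_m(x,x')=\int_0^\infty\big(\varphi(x)^\top e^{-tA}\varphi(x')\big)^2\,\mathrm dt\ge0 .$$
The kernel satisfies
$$L_m(x,x')\le\frac m\lambda\|\varphi(x)\|^2\|\varphi(x')\|^2,\qquad\int L_m(x,x')\,\mathrm d\rho(x')\le\frac12\|\varphi(x)\|^2 .\tag{6}$$

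Every moment of $\|\varphi(x)\|$ over $W$ is bounded uniformly in $x$ and $m$. Put $\bar L_m=\mathbb E_WL_m$ and $g_m=\|\bar L_m\|$. By (6), the kernel of $\bar L_m$ is at most $Km$, and its row integrals are at most $K$. Hence
$$g_m\le K,\qquad\|\bar L_mu\|_\infty\le K\sqrt m\,\|u\|_2 .\tag{7}$$

### D.2 The mean operator increases with the width

Put $\xi=\sqrt m\,\varphi=\sigma(Wx/\sqrt d)$. For $u\in L^2(\rho)$, completing the square gives
$$m\langle u,L_mu\rangle=\max_C\Big\{2\,\mathbb E_x[u\,\xi^\top C\xi]-2\,\mathbb E_x\|C\xi\|^2-\lambda\|C\|_F^2\Big\}.\tag{8}$$

Consider a network of width $M$. For each $m$-element subset $\mathcal I$ of its neurons, let $L_{\mathcal I}$ be the operator of that sub-network. Let $C_{\mathcal I}$ be its maximizer in (8), padded with zeros. Put
$$C=\frac Mm\,\mathrm{avg}_{\mathcal I}\,C_{\mathcal I}.$$
Row $i$ of $C$ is the average of row $i$ of $C_{\mathcal I}$ over the subsets that contain $i$. Applying Jensen's inequality row by row gives
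$$\|C\xi\|^2\le\frac Mm\,\mathrm{avg}_{\mathcal I}\|C_{\mathcal I}\xi\|^2,\qquad\|C\|_F^2\le\frac Mm\,\mathrm{avg}_{\mathcal I}\|C_{\mathcal I}\|_F^2 .$$
Using $C$ in (8) at width $M$ shows that $\langle u,L_Mu\rangle\ge\mathrm{avg}_{\mathcal I}\langle u,L_{\mathcal I}u\rangle$. Taking expectations,
$$\langle u,\bar L_Mu\rangle\ge\langle u,\bar L_mu\rangle .\tag{9}$$

### D.3 Pointwise concentration

We claim that, at every width $m$, for fixed $x$, deterministic bounded $w\ge0$ and $p\ge2$,
$$\Big\|\sqrt{(L_mw)(x)}-\sqrt{(\bar L_mw)(x)}\Big\|_{L^p(W)}\le K_p\sqrt{\frac{\|w\|_\infty}{\min\{m,d\}}}.\tag{10}$$

Let $J:\mathbb R^m\to L^2(\rho)$ be given by $J\theta=\langle\theta,\varphi(\cdot)\rangle$, so that $J^*J=\Sigma$. Let $\mathsf R=(A+\mathrm i\zeta)^{-1}$ for $\zeta\in\mathbb R$. For a vector-valued function $F$ of $\zeta$, put $[F]^2=\frac1{2\pi}\int\|F\|^2\,\mathrm d\zeta$. By Plancherel's theorem,
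$$f(W):=\sqrt{(L_mw)(x)}=\big[\sqrt w\,J\mathsf R\varphi(x)\big].$$
Diagonalizing $\Sigma$ gives, for every $\zeta$ and $\theta$,
$$\|J\mathsf RJ^*\|\le1,\qquad\|J\mathsf R\|^2\le\frac{2m}\lambda,\qquad[J\mathsf R\theta]^2\le\frac{\|\theta\|^2}2,\qquad[\mathsf R\theta]^2\le\frac m\lambda\|\theta\|^2 .$$

Perturb $W$, and use a dot for an increment divided by the Frobenius norm of the perturbation. Assumptions 1 and 2 give
$$\|\dot\varphi(x)\|^2\le B/m,\qquad\|\dot J\|^2\le\mathbb E_{x'}\|\dot\varphi(x')\|^2\le B/(md).$$
By the resolvent identity, the first-order change of $J\mathsf R\varphi$ is
$$J\mathsf R\dot\varphi+\dot J\mathsf R\varphi-J\mathsf RJ^*\dot J\mathsf R\varphi-J\mathsf R\dot J^*J\mathsf R\varphi .$$
Its $[\,\cdot\,]$ norm is at most $\|\dot\varphi\|+3\sqrt{m/\lambda}\,\|\dot J\|\,\|\varphi\|$. So $f$ is locally Lipschitz, with
$$\|\nabla f\|\le K\|w\|_\infty^{1/2}\big(m^{-1/2}+d^{-1/2}\|\varphi(x)\|\big).$$
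Now (10) follows from (F1) and the inequality $|\mathbb Ef-(\mathbb Ef^2)^{1/2}|\le\|f-\mathbb Ef\|_{L^2}$.

### D.4 Upper bound at width $m$

Put $g=g_m+\delta$ and $w=\sum_{j\ge0}(\bar L_m/g)^j\mathbf 1$. Then
$$w\ge1,\qquad \|w\|_2\le g/\delta,\qquad \bar L_mw=g(w-1)\le gw.$$
By (7), $\|w\|_\infty\le K\sqrt m$. Since $d\ge m^{2/3}$, the right side of (10) is at most $K_pm^{-1/12}$.

Call $x$ *bad* if $(L_mw)(x)>(g+\delta)w(x)$. At a bad point, the difference in (10) is at least $\sqrt{g+\delta}-\sqrt g\ge c$. Markov's inequality with $p=60$ gives
$$\mathbb P_W(x\text{ is bad})\le Km^{-5}\qquad\text{for every }x.$$

By the Schur test with weight $w$, the restriction of $L_m$ to pairs of points that are not bad has norm at most $g+\delta$. By (6) and the Cauchy–Schwarz inequality, the rest of the kernel has expected squared Hilbert–Schmidt norm at most
$$2\iint\big(\mathbb E_WL_m(x,x')^4\big)^{1/2}\,\mathbb P_W(x\text{ is bad})^{1/2}\,\mathrm d\rho(x)\,\mathrm d\rho(x')\le Km^2\cdot m^{-5/2}.$$
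This tends to zero. Hence $\|L_m\|\le g_m+2\delta+o_{\mathbb P}(1)$.

### D.5 Lower bound at width $M$

We show that $\|L_M\|\ge g_m-\delta-o_{\mathbb P}(1)$. We may assume $g_m>\delta$.

The operator $\bar L_m$ is compact and PSD, and its kernel is non-negative. So it has a unit top eigenfunction $u\ge0$. By (7), $\|u\|_\infty\le K\sqrt m$. The triangle inequality in $L^2(u\,\mathrm d\rho)$ and (10) at width $M$ give
$$\mathbb E\Big(\langle u,L_Mu\rangle^{1/2}-\langle u,\bar L_Mu\rangle^{1/2}\Big)^2\le\frac{K\|u\|_1\|u\|_\infty}{\min\{M,d\}}\le Km^{-1/6}.$$
By (9), $\langle u,\bar L_Mu\rangle\ge g_m$, which proves the claim.

Thus $\|L_M\|\ge\|L_m\|-3\delta-o_{\mathbb P}(1)$. Since $\delta$ is arbitrary, the theorem follows. ∎

## E Proofs of Theorem 4 and Corollary 1

Constants here may depend on $\sigma,\pi,\psi,\gamma,\tau$. All estimates hold with probability tending to one.

### E.1 Reduction to one Wishart matrix

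Let $\Sigma^\varrho$ be the second moment matrix of $\varphi$ given $\varrho$, and let $H=WW^\top/d=\Delta\Gamma\Delta$. Let $c_l(u)$ be the Hermite coefficients of $\sigma(u\,\cdot)$. By (F3),
$$m\Sigma^\varrho_{ij}=\sum_{l\text{ odd}}c_l(\varrho\Delta_{ii})\,c_l(\varrho\Delta_{jj})\,\Gamma_{ij}^l .$$
The map $u\mapsto(c_l(u))_l$ is $1$-Lipschitz into $\ell^2$. Moreover $\|\Delta-I\|\to0$ and $\|H\|\le K$.

It follows that the term $l=1$ equals $a(\varrho)H+o(1)$ in operator norm. The diagonal of the remaining terms equals $b(\varrho)I+o(1)$. Their off-diagonal part has squared Frobenius norm at most $K\sum_{i\ne j}\Gamma_{ij}^6$, whose mean is $\mathcal O(m^2/d^3)\to0$. Hence
$$\sup_\varrho\|m\Sigma^\varrho-s_\varrho(H)\|\to0,\qquad cI/m\preccurlyeq\Sigma\preccurlyeq KI/m .\tag{11}$$

Define $\mathcal SC\in L^2(\pi)$ by $(\mathcal SC)(\varrho)=\langle C,\Sigma^\varrho\rangle$. Applying Lemma 2 to each Gaussian component gives
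$$\mathcal S^*\mathcal S\le\mathcal M\le\mathcal S^*\mathcal S+(K/m)\mathcal L .\tag{12}$$
By (11) and (F4), the kernel of $\mathcal S(\mathcal L+\lambda/m)^{-1}\mathcal S^*$ converges uniformly to that of $G_{\psi,\lambda}$. Therefore
$$1/\gamma_m^*(\lambda)\to\|G_{\psi,\lambda}\|\qquad\text{for every }\lambda\ge0.\tag{13}$$

### E.2 Proof of part 1

The convergence is (13) at $\lambda=0$. For $u\in L^2(\pi)$, put $\alpha=\langle u,a\rangle$, $\beta=\langle u,b\rangle$ and $w=\langle u,q\rangle$. Then $\alpha t+\beta=(\alpha/\bar a)\bar s(t)+w$. With $y=\int\mathrm d\mu_\psi/\bar s$, we get
$$2\langle u,G_{\psi,0}u\rangle=\frac{\alpha^2\bar k}{\bar a^2}+\frac{2\alpha w}{\bar a}+yw^2=\frac{(\alpha+\beta)^2}{\bar k}+\Big(y-\frac1{\bar k}\Big)w^2 .$$
This is the stated formula.

By (F4),
$$\psi=\frac{\bar k-1/y}{\bar a(1-\bar by)},$$
which is an increasing bijection from $(1/\bar k,1/\bar b)$ onto $(0,\infty)$. At $y=1/\bar k$ the quadratic form above equals $(\alpha+\beta)^2/\bar k$. At $y=1/\bar b$ it equals $\alpha^2/\bar a+\beta^2/\bar b$. This gives the two limits. ∎

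### E.3 Proof of part 2

By (11) and (13), $\mathcal T=\mathcal L-\gamma\mathcal M\ge c/m$. So $C_\infty=\gamma\tau^2\mathcal T^{-1}\Sigma$ satisfies $\|C_\infty\|_F\le K\sqrt m$. Moreover
$$\|C_\infty-C_t\|_F=\|\mathcal F^tC_\infty\|_F\le K\sqrt m\,e^{-ct/m},\qquad\|I-D_j\|\le e^{-cj/m}.$$
The identity in part 2 of Lemma 1 then gives
$$nV_m=2\tau^2\langle I,\mathcal T^{-1}\Sigma\rangle+\mathcal O(1+m^2/n).$$

By (12), replacing $\mathcal T$ with $\mathcal L-\gamma\mathcal S^*\mathcal S$ changes it by $\mathcal O(m^{-2})$ in norm. This changes its inverse by $\mathcal O(1)$. Since $\|I\|_F\|\Sigma\|_F\le K$, the inner product also changes by $\mathcal O(1)$.

Using $\mathcal L^{-1}\Sigma=I/2$ and $\mathcal L^{-1}I=\Sigma^{-1}/2$, the Woodbury identity gives
$$2\langle I,\mathcal T^{-1}\Sigma\rangle=m+\frac\gamma2\big\langle\mathcal S\Sigma^{-1},(I-\gamma\mathcal S\mathcal L^{-1}\mathcal S^*)^{-1}\mathcal SI\big\rangle+\mathcal O(1).$$
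By (11) and (F4), $\mathcal S\Sigma^{-1}/m\to\ell_\psi$ and $\mathcal SI\to k$ uniformly. Dividing by $m$ proves the claim. ∎

### E.4 Proof of part 3

The function $\lambda\mapsto\|G_{\psi,\lambda}\|$ is continuous and strictly decreasing to zero. So $\lambda_\psi$ is well defined, and (1) and (13) give $m\nu\to\gamma\lambda_\psi>0$.

For the upper bound, Lemma 1 gives
$$V_m\le\gamma^2\tau^2\|\Sigma\|_F^2\,n(1+\nu)^n\le K\frac nm(1+\nu)^n .$$

For the lower bound, let $C_*$ be a PSD top eigenmatrix of $\mathcal F$ with $\|C_*\|_F=1$. By (11) and (12),
$$\frac cm\le\nu\le\gamma^2\|\mathcal SC_*\|^2\le K\Big(\frac{\mathrm{Tr}\,C_*}m\Big)^2 .$$
So $\langle I,C_*\rangle^2\ge cm$. Since $\mathcal F\ge0$, it follows that $\langle I,\mathcal F^jI\rangle\ge cm(1+\nu)^j$. With $\Sigma\succcurlyeq cI/m$ this yields
$$\mathrm{Tr}\,C_t\ge cm(1+\nu)^{t-m}\quad(t\ge m),\qquad D_j\succcurlyeq cI\quad(j\ge m).$$
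Keeping the terms $n-2m\le t\le n-m$ in (2) gives
$$V_m\ge c\,(m/n)^2(1+\nu)^{n-3m}.$$
Since $n/m\to\infty$, the two bounds show that $\frac mn\log V_m\to\gamma\lambda_\psi$. ∎

### E.5 Proof of Corollary 1

The function $h\mapsto\|k\otimes k/\bar k+h\,q\otimes q\|$ is convex and non-decreasing. It is therefore strictly increasing once it exceeds its value at $h=0$. This gives existence and uniqueness of $\psi_c$.

For $\psi$ near $\psi_c$ we have $\ell_\psi\ge ck$ and $0\le G_{\psi,0}(\varrho,\varrho')\le Kk(\varrho)k(\varrho')$. A non-negative unit top eigenfunction $u$ thus satisfies $\langle k,u\rangle^2\ge c$. Below $\psi_c$, the function $(I-\gamma G_{\psi,0})^{-1}k$ is non-negative. So the limit in part 2 is at least
$$c\,\langle k,(I-\gamma G_{\psi,0})^{-1}k\rangle\ge\frac c{1-\gamma/\gamma_c(\psi)},$$
which diverges as $\psi\uparrow\psi_c$.

The norm $\|G_{\psi,\lambda}\|$ is jointly continuous and strictly decreasing in $\lambda$. Hence $\lambda_\psi\to0$ as $\psi\downarrow\psi_c$.

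Finally, the Cauchy–Schwarz inequality gives
$$\frac{(\alpha t+\beta)^2}{2\bar at+2\bar b+\lambda}\le\frac{\alpha^2t}{2\bar a}+\frac{\beta^2}\lambda .$$
Integrating against $\mu_\psi$ shows that
$$\|G_{\psi,\lambda}\|\le\frac{\mathbb E_\pi a^2}{2\bar a}+\frac{\mathbb E_\pi b^2}\lambda.$$
Since $\gamma\,\mathbb E_\pi a^2<2\bar a$, the solution $\lambda_\psi$ is bounded uniformly in $\psi$. Thus $\Lambda(\psi)=\mathcal O(1/\psi)$. ∎
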